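# A short proof of tight PLS-completeness for the *p*-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alekseeva, Kochetov and Plyasunov proved that the $p$-median problem with the Fiduccia–Mattheyses neighborhood $\mathrm{FM}_1$ is tight PLS-complete. Their proof relies on the corresponding theorem for graph partitioning. We give a short proof that starts from the definition of the class PLS and assumes no completeness result. One formula turns an arbitrary problem in PLS into weighted satisfiability, and one identity makes the $\mathrm{FM}_1$ step perform a best flip of a variable. The construction also covers the neighborhoods Swap and $\mathrm{KL}_1$ and, with one more variable, KL and FM. As in the original theorem, the costs are integers written in binary.

*Keywords:* Local search; $p$-median problem; PLS-completeness; Tight reductions; Weighted satisfiability

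## 1. Introduction

An instance of the $p$-median problem consists of a set $I$ of facilities, a set $J$ of customers, integer service costs $g_{ij}$ written in binary, and a number $1\le p<|I|$. Opening a nonempty set $S\subseteq I$ costs
$$F(S)=\sum_{j\in J}\min_{i\in S}g_{ij},$$
and this cost is to be minimized subject to $|S|=p$. Local search heuristics for the problem exchange open facilities for closed ones. Alekseeva et al. (2008, Theorem 2) showed that finding a local minimum is tight PLS-complete even for the neighborhood $\mathrm{FM}_1$, which offers a single, greedily chosen exchange.

Their reduction is short, but it is the last link of a long chain. It starts from the tight PLS-completeness of graph partitioning under the same kind of greedy neighborhood (Schäffer and Yannakakis, 1991; Yannakakis, 1997). That theorem rests on an intricate simulation of circuits by weighted cuts, and on the completeness of the circuit problem of Johnson et al. (1988). Later reductions for hitting set (Dumrauf and Süß, 2010) and facility location (Brauer, 2017) also import a completeness theorem, and they concern unrestricted exchanges.

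We replace the whole chain by two elementary lemmas. The only outside fact we use is that a polynomial time algorithm can be converted, in polynomial time, into a Boolean circuit for a given input length.

Lemma 1 reduces every problem in PLS tightly to weighted satisfiability. This completeness result is known, and we prove it so that no difficulty is left inside a citation. The use of two copies of a circuit, a selector bit and geometric weights is due to Krentel (1989, 1990); see the account by Scheder and Tantow (2025, Section 4.1). We add a second control bit, which gives tightness in a few lines for an arbitrary source problem. Scheder and Tantow use additional clauses on the Hamming distance of the two inputs for tightness. Their shadow variables, introduced for another purpose, switch on checks similar to ours.

Lemma 2 passes to the $p$-median problem. Representing a variable by two facilities and a heavy customer is standard (Alekseeva et al., 2008, Theorem 3; Dumrauf and Süß, 2010; Brauer, 2017). For $\mathrm{FM}_1$ this is not enough, because the facility to close is chosen before its replacement is examined. We add customers so that the cost of closing a facility already reveals the value of the completed exchange. This is identity (4), which makes graph partitioning unnecessary. We have not found it in earlier work, although a related look-ahead, using a minimum instead of a sum, appears for a voting problem in arXiv:2612.20810.

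Sections 2 and 3 fix the definitions. Section 4 contains Lemma 1. Section 5 contains Lemma 2, the theorem and its corollaries, and Section 6 concludes.

## 2. Neighborhoods

An *exchange* replaces $S$ by $(S\setminus\{a\})\cup\{b\}$, where $a\in S$ and $b\in I\setminus S$. We use the five neighborhoods of Alekseeva et al. (2008).

- Swap allows every exchange.
- $\mathrm{KL}_1$ allows one exchange, chosen to minimize the resulting cost.
- $\mathrm{FM}_1$ allows one exchange, chosen in two stages. First $a$ minimizes $F(S\setminus\{a\})$, the choice being forced if $p=1$. Then $b$ minimizes $F((S\setminus\{a\})\cup\{b\})$.
- KL and FM perform $\min\{p,|I|-p\}$ successive $\mathrm{KL}_1$ or $\mathrm{FM}_1$ steps, respectively. Each step chooses only among facilities not yet moved, and is made even if it raises the cost. All sets produced are neighbors of $S$.

Ties may be broken by any polynomial time rule. A local minimum for any of these neighborhoods is an $\mathrm{FM}_1$-minimum.

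## 3. Local search problems

**Definition 1.** An instance of a *local search problem* has a set of solutions, encoded as strings of polynomially bounded length. Each solution has an integer cost and a set of neighbors. The problem is in PLS if polynomial time suffices to produce a starting solution, to recognize solutions and compute their costs, and to find a better neighbor of a solution or report that it is a local optimum. The *transition graph* has an arc from each solution to each of its better neighbors.

**Definition 2.** A *PLS-reduction* computes in polynomial time an instance $X'$ of the target problem from an instance $X$ of the source problem. It comes with a polynomial time map $\varphi$ from solutions of $X'$ to solutions of $X$ that sends local optima to local optima. The reduction is *tight* (Schäffer and Yannakakis, 1991) if there is a set $R$ of solutions of $X'$ such that:

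(i) $R$ contains all local optima.

(ii) Given a solution $s$ of $X$, one can find $x\in R$ with $\varphi(x)=s$ in polynomial time.

(iii) If a path in the transition graph of $X'$ leads from $x\in R$ to $x'\in R$ and has no internal node in $R$, then $\varphi(x)=\varphi(x')$ or $\varphi(x)\to\varphi(x')$ is an arc for $X$.

A problem in PLS is *tight PLS-complete* if every problem in PLS has a tight reduction to it. In our reductions no arc leaves $R$, so (iii) concerns single arcs only.

Alekseeva et al. define tightness through *heights*, the height of a solution being its distance to the nearest local optimum in the transition graph. They require that the largest height does not decrease. Definition 2 implies this. Indeed, by (i) and (iii), a path from the solution $x$ in (ii) to a local optimum yields a path from $s$ to a local optimum that is no longer.

## 4. Circuits and clauses

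We write $[A]$ for 1 if the statement $A$ holds and for 0 otherwise. The weighted satisfiability problem SAT is taken in the following form.

*Instance:* Boolean variables $x_1,\dots,x_p$ and a list of clauses $C$ with positive integer weights $w_C$. A clause is a set of literals of distinct variables.
*Solution:* An assignment $x\in\{0,1\}^p$.
*Measure:* $f(x)=\sum_C w_C\,[C\text{ is false at }x]$.
*Goal:* Min.

The Flip neighbors of $x$ are the assignments $x^k$ obtained by changing one variable $x_k$.

**Lemma 1.** *Every problem in PLS has a tight reduction to (SAT, Flip) in which no arc leaves $R$.*

**Proof.** The idea is to keep the current solution in one register while its successor is prepared in another. The successor may become current only when the preparation is complete.

*The circuit.* By padding the solutions, and negating and shifting the costs if necessary, we may assume that the solutions lie in $\{0,1\}^q$ and that a nonnegative cost $c$ is minimized. Let $s_0$ be the starting solution. For a solution $s$, let $\operatorname{next}(s)$ be the better neighbor supplied by Definition 1, or $s$ itself if there is none. For any other string $s$, put $\operatorname{next}(s)=s_0$ and $c(s)=c(s_0)+1$. Then for every string $s$,
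$$\text{either } s \text{ is a local optimum and } \operatorname{next}(s)=s,\quad\text{or}\quad c(\operatorname{next}(s))<c(s).\tag{1}$$

Build a circuit of fan-in at most two that computes $\operatorname{next}(s)$ and the binary digits of $c(s)$. Attach an extra NOT gate to every input. Number the nodes $1,\dots,r$ in topological order, with the $q$ inputs first.

A *register* is a vector $u\in\{0,1\}^r$. Let $\operatorname{out}(u)$ and $\operatorname{val}(u)$ be the string and the number that $u$ places on the output nodes. The *trace* $\operatorname{tr}(s)$ is the register obtained by evaluating the circuit on $s$. Because of the extra gates, distinct traces differ in at least two bits.

Gate $j$ is *wrong* in $u$ if $u_j$ differs from the result of applying the gate to the bits of $u$ at its predecessors. For registers $u,v$ put
$$E(u)=\sum_{j>q}2^{r-j}\,[\text{gate }j\text{ is wrong in }u],\qquad D(u,v)=E(v)+\sum_{j\le q}2^{r-j}\,[v_j\ne\operatorname{out}(u)_j].$$
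Thus $E(u)=0$ means that $u$ is a trace, and $D(u,v)=0$ means that $v=\operatorname{tr}(\operatorname{out}(u))$.

A positive $E(u)$ can be lowered by a flip in $u$, and a positive $D(u,v)$ by a flip in $v$. To see this, flip a bit $j$ whose term is nonzero. This removes $2^{r-j}$ and can create only terms of larger index, whose sum is smaller.

*The instance.* An assignment $x=(y_0,y_1,\sigma,\tau)$ consists of two registers and two bits. We call $y_\sigma$ the *current* register and abbreviate
$$u=y_\tau,\qquad v=y_{1-\tau},\qquad t=[\sigma\ne\tau],\qquad H=E(u)+t\,D(u,v).$$
The current register is $u$ if $t=0$ and $v$ if $t=1$. Flipping $\sigma$ changes $t$ and keeps $u$ and $v$. Flipping $\tau$ changes $t$, interchanges $u$ and $v$, and keeps the current register.

Take an integer $K\ge2$ of polynomial length that exceeds all values of $\operatorname{val}$ and $D$, and define
$$f(x)=K^3H+K^2\operatorname{val}(y_\sigma)+Kt+D(u,v).\tag{2}$$
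This function orders assignments lexicographically by $(H,\operatorname{val}(y_\sigma),t,D)$.

It is a positively weighted sum of polynomially many 0–1 functions, each depending on at most eight variables: $\sigma$, $\tau$ and three bits of each register. For each such function, and each row of its truth table with value 1, take the clause that is false exactly on that row and give it the weight of the function. This yields a SAT instance with measure $f$.

Let $\varphi(x)$ be the first $q$ bits of the current register if they form a solution, and $s_0$ otherwise. Put $R=\{x:H=0\}$. No arc leaves $R$, and throughout $R$ the current register is a trace. The assignment $(\operatorname{tr}(s),\operatorname{tr}(s),0,0)$ gives (ii).

*Local minima.* Let $x$ be a local minimum, and suppose that $t=1$. If $D>0$, flipping $\sigma$ lowers $H$. If $D=0$, then $v$ is a trace, so flipping $\tau$ makes $H$ zero, keeps $\operatorname{val}(y_\sigma)$ and lowers $t$. Both cases are impossible, so $t=0$.

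Now $E(u)=0$, since otherwise a flip in $u$ lowers $H$. Also $D=0$, since otherwise a flip in $v$ lowers $D$ and keeps the other three components. Hence $x\in R$, and $u=\operatorname{tr}(s)$, $v=\operatorname{tr}(\operatorname{next}(s))$ for some $s$.

Flipping $\sigma$ would keep $H=0$ and change the second component from $c(s)$ to $c(\operatorname{next}(s))$. This flip is not improving, so by (1) the string $s=\varphi(x)$ is a local optimum. Thus we have a PLS-reduction satisfying (i).

*Flips inside $R$.* Let $x,x'\in R$ differ in one variable. If it is not $\sigma$, their current registers are traces that differ in at most one bit, so they are equal. If it is $\sigma$, one of $x,x'$ has $t=1$ and hence $E(u)=D(u,v)=0$. The two current registers are then $\operatorname{tr}(s)$ and $\operatorname{tr}(\operatorname{next}(s))$, in some order, for some $s$.

If moreover $f(x')<f(x)$, the value of the current register does not increase. By (1), this register either stays the same or passes from $\operatorname{tr}(s)$ to $\operatorname{tr}(\operatorname{next}(s))\ne\operatorname{tr}(s)$. In the latter case $\varphi$ follows an arc if $s$ is a solution, and stays at $s_0$ if it is not. This proves (iii). □

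## 5. The worst case complexity

For an assignment $x$, let $S(x)$ be the set of literals that are true at $x$.

**Lemma 2.** *From a SAT instance with $p\ge2$ variables one can construct in polynomial time a $p$-median instance, whose facilities are the $2p$ literals, such that:*

(a) *$F(S(x))=f(x)$, and the $\mathrm{FM}_1$ step leads from $S(x)$ to $S(x^k)$ for some $k$ minimizing $f(x^k)$;*

(b) *the $\mathrm{FM}_1$ step improves every feasible set that is not of the form $S(x)$.*

**Proof.** By a customer $(A,w)$ we mean one who is served at cost 0 by the facilities in $A$ and at cost $w$ by all others. This customer pays $w$ exactly when $S$ misses $A$. Let $P_k=\{x_k,\bar x_k\}$, and introduce the customers

- $(C,w_C)$ for each clause $C$;
- $(C\cup P_k,w_C)$ for each clause $C$ and each $k$ with $C\cap P_k=\emptyset$;
- $(P_k,M)$ for each $k$, where $M$ is one more than the total weight of the customers of the first two kinds.

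If $e(S)$ denotes the number of pairs $P_k$ missed by a nonempty set $S$, then
$$M\,e(S)\le F(S)<M\,(e(S)+1).\tag{3}$$
So each greedy choice minimizes $e$ first.

(a) The set $S(x)$ meets every pair, so only the customers $(C,w_C)$ of false clauses pay, and $F(S(x))=f(x)$. We claim that
$$F(S(x)\setminus P_k)=M+f(x)+f(x^k).\tag{4}$$
The only missed pair is $P_k$, which accounts for $M$. Customers $C\cup P_l$ with $l\ne k$ pay nothing. Now consider a clause $C$.

- If $C$ meets $P_k$, then $C$ is missed exactly when it is false at $x$ or at $x^k$, and it cannot be false at both.
- If $C$ does not meet $P_k$, it has the same truth value at $x$ and $x^k$. The customers $C$ and $C\cup P_k$ both pay if it is false, and neither pays if it is true.

In either case the clause contributes $w_C[C\text{ is false at }x]+w_C[C\text{ is false at }x^k]$, which proves (4).

By (4), the first stage closes the open literal of a pair $P_k$ for which $f(x^k)$ is least. By (3), the second stage opens the opposite literal. The result is $S(x^k)$.

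(b) Such a set has $p$ elements, so it misses one pair and contains another. Some removal therefore leaves $e$ unchanged, and by (3) the chosen removal does so. Some insertion then lowers $e$, and so does the chosen one. By (3), the cost decreases. □

**Theorem 1** (Alekseeva et al., 2008). *The $p$-median problem with the neighborhood $\mathrm{FM}_1$, under any polynomial time tie-breaking rule, is tight PLS-complete.*

**Proof.** Costs and neighbors are computable in polynomial time, so the problem is in PLS. Given any problem in PLS, apply Lemma 1 and then Lemma 2. Identify each assignment $x$ with $S(x)$, keep $R$ and $\varphi$, and let $\varphi$ send all other feasible sets to $s_0$.

By (b), every $\mathrm{FM}_1$-minimum is an assignment, and by (a) it is a Flip-minimum. It therefore lies in $R$ and is mapped to a local optimum. Condition (ii) is unchanged. By (a), every arc out of an assignment is an improving flip. Hence no arc leaves $R$, and (iii) follows from Lemma 1. □

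The other four neighborhoods need no further completeness results either.

**Corollary 1.** *The $p$-median problem is tight PLS-complete with each of the neighborhoods Swap, $\mathrm{KL}_1$, KL and FM.*

**Proof.** These problems are in PLS, and their local minima are $\mathrm{FM}_1$-minima. Only the arcs starting in $R$ need attention. By (3), an improving exchange applied to an assignment is a flip. This settles Swap and $\mathrm{KL}_1$.

For KL and FM, add a variable $z$, replace $H$ by $2H+z$ in (2), and put $R=\{H=0,\ z=0\}$. Every Flip-minimum has $z=0$, so the proof of Lemma 1 still applies. Starting from an assignment, each step of KL or FM makes a best flip among the variables not yet flipped, by (3) and (4).

Consider such a sequence starting in $R$. While it stays in $R$, the flip of $z$ is available and gives $2H+z=1$. Every other flip out of $R$ gives $2H+z\ge2$. So the sequence can leave $R$ only by flipping $z$. From then on $z=1$, and all assignments produced are worse than the first.

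An improving neighbor is therefore reached by flips inside $R$, at most one of which changes $\sigma$. By the last part of the proof of Lemma 1, the current register changes at most once, between some $\operatorname{tr}(s)$ and $\operatorname{tr}(\operatorname{next}(s))$. Its final value is at most its initial value, so (1) gives (iii) as before. □

**Corollary 2.** *For each of the five neighborhoods and every $q\ge1$, there are an instance with $O(q)$ facilities and size polynomial in $q$, and a starting solution, from which local descent takes at least $2^q-1$ steps under every pivoting rule.*

**Proof.** Apply the reduction to the problem with solutions $s=0,\dots,2^q-1$ and cost $c(s)=s$, in which the only neighbor of $s>0$ is $s-1$. A circuit with $O(q)$ nodes suffices. The solution $2^q-1$ has height $2^q-1$, and the reduction does not decrease the largest height. □

## 6. Conclusions

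The tight PLS-completeness of the $p$-median problem follows from two formulas. Formula (2) simulates an arbitrary polynomial time improvement algorithm by flips, without shortcuts. Identity (4) makes the greedy removal of a facility select a best flip.

The customers $C\cup P_k$ make a facility the cheapest choice for many customers. It would be interesting to find an equally short proof for $\mathrm{FM}_1$ in which this number is bounded by a constant.
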